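# THE INFORMATION CONTENT REQUIRED OF A BOOTSTRAP SAMPLE

Claude

*Autonomous unpublished manuscript*

The sequential and Poisson bootstraps fix the number of distinct observations in a resample at about $0.632n$. We determine how large this number has to be. Let $T_n$ be a real symmetric statistic of $n$ i.i.d. observations whose law does not collapse onto one atom, and let $0<\rho<1$. We ask whether some $T_n^*$, computed from about $\rho n$ distinct observations, makes the conditional law of $T_n^*-T_n$ consistent for the law of the error of $T_n$. This is so if and only if, after truncation and standardization, every Hoeffding component of $T_n$ is asymptotically normal and the limiting variances of the components sum to one and satisfy $\sum_k\sigma_k^2\rho^{-k}\le 2$. No moment or smoothness condition is imposed. In the sufficiency part $T_n^*$ is randomized and may depend on the population; for $U$-statistics satisfying two second-moment conditions we remove that dependence. Thus a bootstrap without rescaling needs at least half of the sample, and $0.632n$ can be enough only if the linear component carries a share $4-e-2/e\approx0.546$ or more of the variance. For Chatterjee's rank correlation under independence, the exact requirement is $\rho\ge(1+\sqrt5)/4\approx0.809$.

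*Key words and phrases.* Bootstrap, sequential resampling, distinct observations, Hoeffding decomposition, Poisson process.

## 1. Introduction

The range of validity of Efron's (1979) bootstrap is known exactly in several structured settings. Giné and Zinn (1990) showed that the bootstrap of an empirical process is valid precisely when the central limit theorem holds, and Mammen (1992) proved a similar equivalence for linear statistics. Beran (1997) related consistency in parametric models to local asymptotic equivariance. Fang and Santos (2019) treated directionally differentiable functionals. For general statistics, asymptotic normality is not enough. Abadie and Imbens (2008) showed that the bootstrap fails for an asymptotically normal matching estimator. Lin and Han (2024) showed the same for the rank correlation of Chatterjee (2021), and asked for a general account of such failures. Since both statistics are sensitive to repeated observations, one may wonder whether a better treatment of repetitions would repair the method.

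Rao, Pathak and Koltchinskii (1997) took the number of distinct observations in a resample as the measure of its information content. They proposed to sample until this number reaches $(1-e^{-1})n$. Babu, Pathak and Rao (1999) introduced a Poisson scheme with the same content and proved it second-order correct for smooth functions of means. In these papers the fraction $1-e^{-1}$ is inherited from Efron's scheme. This leaves open what a given fraction makes possible, and what fraction a given statistic requires.

The main object of this paper is to answer both questions for symmetric statistics of i.i.d. data, when the bootstrap is centered at the original statistic. Theorem 3.1 gives a necessary and sufficient condition for a consistent bootstrap with a prescribed content to exist. The condition consists of a central limit theorem for each Hoeffding component and one inequality for the variances of the components. The resampling scheme enters only through its fraction of distinct observations. Necessity holds for every way of computing the resampled statistic, including sequential rules that adapt to the data. Sufficiency is an existence statement: it does not assert that recomputing $T_n$ on the resample will work. Theorem 3.2 shows that, for the usual exchangeable schemes, a consistent bootstrap is always a canonical statistic of the distinct observations plus independent normal noise.

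Section 4 gives a rule that uses no knowledge of the population and attains the bound for a wide class of $U$-statistics. It also determines the content required in the two examples above. In both it exceeds $1-e^{-1}$, so no treatment of repetitions can succeed.

## 2. Resampling rules

Let $X_1,X_2,\dots$ be i.i.d. with law $P_n$ on an arbitrary measurable space. The sample is $X=(X_1,\dots,X_n)$; the other variables are used only in proofs. Let $T_n$ be a real measurable symmetric function of $X$, regarded as an estimate of a constant $\theta_n$. Throughout we assume that

$$\limsup_{n}\ \sup_x P(T_n=x)<1. \tag{2.1}$$

A *resampling rule* inspects observations one at a time and then reports a number $T_n^*$. The next label, the decision to stop and the report are measurable functions of the values already seen and of a random element $\omega$ independent of the data. These functions are arbitrary and may depend on $P_n$. The rule has *content at most* $\rho$ if the number $M_n$ of distinct labels inspected satisfies $P(M_n>pn)\to0$ for every $p>\rho$.

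A *uniform scheme with content* $\rho$ selects a set $S\subset[n]=\{1,\dots,n\}$, possibly with multiplicities, independently of the data. The set is uniformly distributed given its size, and $|S|/n\to\rho$ in probability. Efron's bootstrap and the sequential and Poisson bootstraps are uniform schemes with content $1-e^{-1}$. A scheme becomes a rule once we choose a *resample statistic*, that is, a possibly randomized function of the selected observations and their multiplicities.

Fix $\gamma\in(0,\infty)$. A rule is *consistent* if

$$\Delta_n=E\sup_x\big|P(T_n^*-T_n\le\gamma x\mid X)-P(T_n-\theta_n\le x)\big|\to0. \tag{2.2}$$

The usual bootstrap has $\gamma=1$. Other values allow for a constant rescaling.

**2.1. Reduction to sampling without replacement.** Every rule can be put in one simple form.

LEMMA 2.1. *Suppose a rule with content at most $\rho$ is consistent. Let $\rho<p<1$ and $m=\lfloor pn\rfloor$. Then there is a consistent rule of the form*

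$$T_n^*=t_n(X_{i_1},\dots,X_{i_m},\omega), \tag{2.3}$$

*where $(i_1,\dots,i_m)$ is a uniform ordered sample without replacement from $[n]$, independent of $(X,\omega)$.*

PROOF. Make the rule report $0$ as soon as it asks for an $(m+1)$th distinct label. This changes $\Delta_n$ by at most $P(M_n>m)$. The report is now a function $t_n$ of $\omega$ and of at most $m$ successive values.

Apply this rule after an independent uniform permutation of the sample. Conditionally on the permutation, $\Delta_n$ is unchanged because $T_n$ is symmetric. Averaging the conditional laws over permutations cannot increase it. Given $(X,\omega)$ and the past, each new label now points to a uniformly chosen observation among those not yet seen. This gives (2.3). □

**2.2. Hoeffding components.** Since no moments are assumed, we first truncate. A *version* of $T_n$ is a symmetric function $V_n$ of $X$ such that $EV_n=0$, $EV_n^2=1$, the sequence $V_n^2$ is uniformly integrable, and

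$$(T_n-\mu_n)/s_n-V_n\to0\quad\text{in probability}$$

for some constants $\mu_n$ and $s_n>0$. By convergence of types and uniform integrability, any two versions differ by $o(1)$ in $L^2$.

We often use *slow truncation*. Suppose $Y_n\Rightarrow Y$, and clip $Y_n$ to $[-\ell_n,\ell_n]$. If $\ell_n\to\infty$ slowly enough, then any prescribed countable set of absolute or exponential moments that are finite for $Y$ converge to those of $Y$. In particular, every asymptotically normal statistic has a version.

Write the Hoeffding (1948) decomposition of a version as $V_n=\sum_{k\ge1}H_{nk}$. Here $H_{nk}=H_{nk}([n])$, where

$$H_{nk}(B)=\sum_{I\subset B,\ |I|=k}g_{nk}(X_I)$$

for any finite set $B$ of labels, and $g_{nk}$ is symmetric and completely degenerate. Put $\sigma_{nk}^2=EH_{nk}^2$. With $(b)_k=b(b-1)\cdots(b-k+1)$,

$$EH_{nk}(B)H_{nj}(B')=1_{\{k=j\}}\,\sigma_{nk}^2\,\frac{(|B\cap B'|)_k}{(n)_k}. \tag{2.4}$$

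Next let $F(B)$ be the average of a square integrable symmetric kernel over the $m$-subsets of $B$. Let $H_k^F$ and $\sigma_k^2(F)$ be the components of $F=F([n])$ and their variances. For $|B|\ge m$,

$$F(B)=EF+\sum_{k\le m}\frac{(n)_k}{(|B|)_k}H_k^F(B),\qquad \operatorname{Var}F(B)=\sum_{k\le m}\frac{(n)_k}{(|B|)_k}\,\sigma_k^2(F). \tag{2.5}$$

For a rule (2.3) and a bounded function $u$, the conditional mean $F=E(u(T_n^*)\mid X)$ is such an average. Its kernel has variance at most $\operatorname{Var}u(T_n^*)$. Taking $|B|=m$ in (2.5) gives

$$\sum_k(n/m)^k\sigma_k^2(F)\le\operatorname{Var}u(T_n^*). \tag{2.6}$$

## 3. Necessary and sufficient conditions

The following is our main result.

THEOREM 3.1. *Assume* (2.1) *and let $0<\rho<1$. The following are equivalent.*

(a) *Some rule with content at most $\rho$ is consistent.*

(b) *Every uniform scheme with content $\rho$ admits a consistent resample statistic, possibly depending on $P_n$.*

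(c) *$T_n$ has a version satisfying the following two conditions.*

(N) *For each $k$, the Lévy distance between the law of $H_{nk}$ and $N(0,\sigma_{nk}^2)$ tends to zero.*

(I) *For each $K$,*

$$\limsup_n\ \sum_k\sigma_{nk}^2\,\rho^{-\min(k,K)}\le1+\gamma^2.$$

REMARK 1. Suppose $\sigma_{nk}\to\sigma_k$ for each $k$, as is always the case along a subsequence. Put $C(r)=\sum_k\sigma_k^2r^k$. Then (I) says that

$$C(1)=1\quad\text{and}\quad C(1/\rho)\le1+\gamma^2. \tag{3.1}$$

For $r<1$, (2.4) shows that $C(r)$ is the limiting correlation between the values of $V_n$ on two samples sharing a fraction $r$ of their observations. The required content is found by continuing this correlation function beyond $r=1$.

REMARK 2. The theorem does not cover methods that use all the observations in each replicate, or that center at a random quantity other than $T_n$. Nor does it cover subsampling of $o(n)$ observations with $\gamma\to\infty$.

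COROLLARY 3.1. *Assume* (2.1) *and let $\gamma=1$.*

(i) *No rule with content at most $\rho<1/2$ is consistent. Content $1/2$ suffices if and only if $T_n$ has an asymptotically normal version with $\sigma_{n1}\to1$.*

(ii) *If a rule with content at most $\rho\in[1/2,2^{-1/2})$ is consistent, then*

$$\liminf_n\sigma_{n1}^2\ge\frac{1-2\rho^2}{1-\rho}.$$

*The bound is sharp. For $\rho=1-e^{-1}$ it equals $4-e-2/e$.*

(iii) *Efron's, the sequential and the Poisson schemes admit consistent resample statistics for exactly the same sequences $T_n$.*

The bounds are the cases $K=1$ and $K=2$ of (I). Sharpness is shown in Example 1.

The proof of the theorem rests on two propositions. For a set $A$ of $n$ labels, let $V_n(A)$ be $V_n$ computed from $(X_i)_{i\in A}$. Call $V_n$ *jointly normal* if, for every $l$ and all sets $A_{n1},\dots,A_{nl}$ of size $n$, every subsequential limit law of $(V_n(A_{nj}))_{j\le l}$ is normal. Singular normal laws are allowed.

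PROPOSITION 1. *Under* (2.1) *and* (a), *$T_n$ has a jointly normal version.*

PROPOSITION 2. *Let $V_n$ be a version.*

(i) *If $V_n$ is jointly normal, then any fixed finite collection of variables $H_{nk}(B_{nj})$, with $B_{nj}\subset[n]$, has uniformly integrable squares and only normal joint limit laws. In particular,* (N) *holds.*

(ii) *If* (N) *and* (I) *hold, then $V_n$ is jointly normal.*

Both propositions are proved in the Appendix. We also use a device of Hoeffding (1952). Let $Z_n,Z_n'$ be conditionally i.i.d. given a $\sigma$-field $\mathcal G_n$. Suppose that they are asymptotically distributed as two independent $N(0,v_n)$ variables, with $v_n$ bounded. Expanding the square shows that

$$E\big|E(e^{itZ_n}\mid\mathcal G_n)-e^{-t^2v_n/2}\big|^2\to0. \tag{3.2}$$

Finally, (I) implies

$$\limsup_n\sum_{k\ge K}\sigma_{nk}^2\le(1+\gamma^2)\rho^K. \tag{3.3}$$

PROOF OF THEOREM 3.1. Clearly (b) implies (a). For the other implications, standardize the report by

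$$U_n=\{T_n^*-\mu_n-\gamma(\mu_n-\theta_n)\}/s_n. \tag{3.4}$$

If $V_n\Rightarrow N(0,1)$, Pólya's theorem shows that consistency is equivalent to

$$\mathcal L(U_n-V_n\mid X)\Rightarrow N(0,\gamma^2)\quad\text{in probability}. \tag{3.5}$$

Assume (a). Propositions 1 and 2(i) give a version with $V_n\Rightarrow N(0,1)$ that satisfies (N). Fix $p\in(\rho,1)$ and take the rule in the form (2.3). By (3.5), $U_n\Rightarrow N(0,1+\gamma^2)$. Truncate $U_n$ slowly, so that $U_n^2$ is uniformly integrable and (3.5) still holds. Then $F_n=E(U_n\mid X)$ satisfies $F_n-V_n\to0$ in $L^2$. By (2.6),

$$\limsup_n\sum_kp^{-k}\sigma_k^2(F_n)\le1+\gamma^2.$$

Replace $p^{-k}$ by the bounded weights $p^{-\min(k,K)}$. We may then replace $F_n$ by $V_n$. Letting $p\downarrow\rho$ gives (I).

Assume (c). By Proposition 2, $V_n\Rightarrow N(0,1)$ and the conclusion of part (i) of that proposition holds. For fixed $K$ put

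$$V^\circ_{nK}(S)=\sum_{k\le K}\rho^{-k}H_{nk}(S),\qquad Z_n(S)=V^\circ_{nK}(S)-\sum_{k\le K}H_{nk},\qquad v_{nK}=\sum_{k\le K}\sigma_{nk}^2(\rho^{-k}-1).$$

Let $S'$ be an independent copy of $S$. Then $|S\cap S'|/n\to\rho^2$ in probability. Given the two sets, (2.4) shows that $Z_n(S)$ has variance $v_{nK}+o_p(1)$, and that its covariance with $Z_n(S')$ is

$$\sum_{k\le K}\sigma_{nk}^2\big(\rho^{-2k}\rho^{2k}-2\rho^{-k}\rho^k+1\big)+o_p(1)=o_p(1).$$

The pair has only normal limits. By (3.2), the law of $Z_n(S)$ given $X$ is therefore asymptotically $N(0,v_{nK})$.

Condition (I) gives $v_{nK}\le\gamma^2+o(1)$. With $N$ an independent standard normal variable, set

$$U_n=V^\circ_{nK}(S)+(\gamma^2-v_{nK})_+^{1/2}N.$$

Then the conditional law of $U_n-\sum_{k\le K}H_{nk}$ tends to $N(0,\gamma^2)$. In view of (3.3), we obtain (3.5) when $K=K_n\to\infty$ slowly enough. Defining $T_n^*$ by (3.4) proves (b). □

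The construction just used is essentially the only one. Write $V_n^\circ=V^\circ_{nK_n}(S)$.

THEOREM 3.2. *Assume* (2.1). *Let $T_n^*$ be a consistent resample statistic for a uniform scheme with content $\rho\in(0,1)$, and suppose $\sigma_{nk}\to\sigma_k$ for each $k$. If $K_n\to\infty$ slowly enough, then $V_n^\circ$ and $U_n-V_n^\circ$ converge jointly to independent centered normal variables with variances $C(1/\rho)$ and*

$$d^2=1+\gamma^2-C(1/\rho).$$

*In particular, if $C(1/\rho)=1+\gamma^2$, then $U_n-V_n^\circ\to0$ in probability.*

PROOF. Choose $K_n$ so that $\lim_K\limsup_n\|V_n^\circ-V^\circ_{nK}(S)\|_2=0$ and the conditional law of $V_n^\circ-V_n$ tends to $N(0,C(1/\rho)-1)$. Put

$$g=e^{itU_n}-e^{itV_n^\circ-t^2d^2/2}.$$

By (3.5), $E(g\mid X)\to0$ in $L^2$. Since $V_n^\circ\Rightarrow N(0,C(1/\rho))$, it suffices to show that $E(ge^{iuV^\circ_{nK}(S)})\to0$ for fixed $t,u,K$.

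Let $m=\lfloor\rho n\rfloor$. Let $G_k(\cdot)$, $k\ge0$, be the Hoeffding sums built from the kernels of $\exp\{iuV^\circ_{nK}([m])\}$. For any statistic, $\sum_kk\sigma_k^2$ is half the sum of the mean square changes caused by redrawing one observation. As $e^{iux}$ is Lipschitz, $\sum_kk\|G_k([m])\|_2^2$ is bounded.

Couple $S$ with an $m$-subset that contains it or is contained in it, and apply (2.4). It follows that $e^{iuV^\circ_{nK}(S)}$ differs from $\sum_{k\le L}G_k(S)$ by $O(L^{-1/2})+o(1)$ in $L^2$. Now $g$ involves no observation outside $S$. Hence

$$EgG_k(S)=EgG_k([n])=E\{E(g\mid X)G_k([n])\}\to0,$$

because $\|G_k([n])\|_2$ is bounded for each $k$. Let $L\to\infty$. □

For the sample mean, $V_n^\circ$ corresponds to the mean of the distinct units, studied by Pathak (1962). In Efron's scheme the multiplicities supply the remaining variance $d^2=(e-2)/(e-1)$.

## 4. $U$-statistics and nearest-neighbor statistics

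For arbitrary statistics, the dependence on $P_n$ in Theorem 3.1(b) cannot be removed. Let an observation be $(Z,f(Z),Y)$, where $Z$ is uniform, $Y$ is an independent standard normal variable, and $f$ is an unknown polynomial of degree less than $n$. Let $\theta_n$ be its coefficient of order $n-1$. Interpolation makes $T_n=\theta_n+\bar Y$ a statistic, and it satisfies (c) for $\rho\ge1/2$ and $\gamma=1$. Yet fewer than $n$ observations leave $\theta_n$ undetermined. The difficulty disappears for averages over subsamples.

**4.1. A rule that does not use the population.** Let $0<\alpha<\rho<1$. Let $T_n$ be a $U$-statistic with a known kernel, which may depend on $n$ and has order at most $\alpha n$. Put $\theta_n=ET_n$ and $s_n^2=\operatorname{Var}T_n\in(0,\infty)$. Write $T(B)$ for the average of the same kernel over a set $B$. We assume that

$$(T_n-\theta_n)^2/s_n^2\ \text{ is uniformly integrable},\qquad \operatorname{Var}T(B)=O(s_n^2)\ \text{ for }|B|=\lceil\alpha n\rceil. \tag{4.1}$$

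The second condition is automatic when the order is bounded.

Draw $S$ from a uniform scheme with content $\rho$, and fix $\alpha<\beta_1<\beta_2<\rho$. Let $\hat\psi(\beta)$ be the average of $\{T(B)-T(S)\}^2$ over all $B\subset S$ of size $\lceil\beta n\rceil$. Let $\hat v_1,\dots,\hat v_n\ge0$ minimize

$$\int_{\beta_1}^{\beta_2}\Big\{\hat\psi(\beta)-\sum_k\hat v_k(\beta^{-k}-\rho^{-k})\Big\}^2d\beta.$$

With $N$ an independent standard normal variable, report

$$T_n^*=T(S)+\Big\{\sum_k\hat v_k(1+\gamma^2-\rho^{-k})\Big\}_+^{1/2}N. \tag{4.2}$$

On the negligible event $|S|<\beta_2n$, report $0$.

THEOREM 4.1. *Assume* (4.1). *If any rule with content at most $\rho$ is consistent, then so is* (4.2).

PROOF. By (4.1), (2.1) holds and $V_n=(T_n-\theta_n)/s_n$ is a version. It satisfies (c) by Theorem 3.1. The rule is equivariant, so we may take $\theta_n=0$ and $s_n=1$. Pass to a subsequence along which $\sigma_{nk}\to\sigma_k$.

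Suppose $|B|\ge\beta n$ with $\beta>\alpha$. By (2.5) and (4.1), the terms of order greater than $K$ in $T(B)$ have variance $O((\lceil\alpha n\rceil/|B|)^K)$. Proposition 2 and (2.4) then show that such variables $T(B)$ have uniformly integrable squares and only normal joint limits. Their limiting covariances are $C(r)$, where $r=\lim n|B\cap B'|/(|B||B'|)$.

Apply (3.2) first to two copies of $S$, and then to two independent subsets of $S$ of size $\lceil\beta n\rceil$. We obtain, in probability,

$$\mathcal L(T(S)-T_n\mid X)\Rightarrow N(0,C(1/\rho)-1),\qquad \hat\psi(\beta)\to\psi(\beta):=C(1/\beta)-C(1/\rho).$$

The second convergence is uniform on $[\beta_1,\beta_2]$, because $\hat\psi$ is nonincreasing by Jensen's inequality. Comparing the minimizer with truncations of $(\sigma_k^2)$ shows that the fitted function also tends to $\psi$ in $L^2[\beta_1,\beta_2]$, in probability.

Pass to an almost surely convergent subsequence. The fitted functions are monotone, so they converge at each $\beta\in(\beta_1,\beta_2)$. Since $\beta^{-k}-\rho^{-k}\ge(1-\beta/\rho)\beta^{-k}$, the sums $\sum_k\hat v_k\beta^{-k}$ are bounded for each such $\beta$. Hence every coordinatewise limit $(v_k)$ satisfies $\sum_kv_k(\beta^{-k}-\rho^{-k})=\psi(\beta)$ on this interval. This forces $v_k=\sigma_k^2$. The same bound controls the tail of the sum in (4.2), which therefore tends to $1+\gamma^2-C(1/\rho)\ge0$. Thus (3.5) holds. □

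**4.2. Examples.** In each case we compute $C$ and apply (3.1).

EXAMPLE 1. Let $X_i=(Y_i,Z_i)$ be standard normal in $\mathbb R\times\mathbb R^{d}$, with $d=d_n\to\infty$. For $0\le w\le1$ put

$$T_n=\Big(\frac wn\Big)^{1/2}\sum_iY_i+\bigg(\frac{1-w}{d\binom n2}\bigg)^{1/2}\sum_{i<j}\langle Z_i,Z_j\rangle.$$

The second term is a normalized sum of $d$ i.i.d. variables with bounded fourth moments. Hence $T_n$ is its own version, (N) holds, and $C(r)=wr+(1-w)r^2$. The choice $w=(1-2\rho^2)/(1-\rho)$ gives $C(1/\rho)=2$. So Corollary 3.1(ii) is sharp.

EXAMPLE 2. Let $X_i=(Z_i,Y_i)$ have independent continuous coordinates, which we may take to be uniform on $[0,1]$. Let $Y_{[i]}$ be the second coordinates listed in the order of the first, and let $R_i$ be their ranks. Chatterjee's coefficient is

$$T_n=1-\frac3{n^2-1}\sum_{i<n}|R_{i+1}-R_i|.$$

By the representation of Angus (1995),

$$\sqrt n\,T_n=-3n^{-1/2}\sum_{i<n}h(Y_{[i]},Y_{[i+1]})+o_p(1),$$

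where $h(x,y)=|x-y|+x(1-x)+y(1-y)-2/3$ is degenerate. The main term, standardized, is a version $V_n$.

Given the $Z_i$, a linear combination of variables $V_n(A_j)$ is a normalized sum of bounded terms with a dependency graph of bounded degree. It is therefore asymptotically normal. The conditional covariance of $V_n(A)$ and $V_n(A')$ is $(n-1)^{-1}$ times the number of pairs adjacent in both samples. These are the pairs from $A\cap A'$ that are adjacent in the uniformly random ordering of $A\cup A'$. If $|A\cap A'|/n\to r$, the conditional covariance thus tends in probability to

$$C(r)=(2-r)\Big(\frac r{2-r}\Big)^2=\frac{r^2}{2-r}.$$

So $V_n$ is jointly normal. By (2.4), $\sigma_1=0$ and $\sigma_k^2=2^{1-k}$ for $k\ge2$. A consistent rule with content at most $\rho$ exists if and only if $\rho(2\rho-1)\ge1/(1+\gamma^2)$. For $\gamma=1$ this reads

$$\rho\ge(1+\sqrt5)/4.$$

EXAMPLE 3. Consider the design of Abadie and Imbens (2008), with i.i.d. assignment. The covariate is uniform on $[0,1]$, and treatment is assigned independently with odds $\lambda\in(0,\infty)$. Treated outcomes equal $\theta$, and control outcomes $Y_i$ are independent standard normal. Matching each treated unit to its nearest control gives $T_n-\theta=-\sum_iK_iY_i/\sum_iK_i$, where $K_i$ counts the uses of control $i$.

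Given the covariates and assignments, the values on overlapping samples are exactly jointly normal. Their covariances are normalized sums of products $K_iK_i'$ over common controls. By the law of large numbers for nearest-neighbor functionals, these converge to the values computed for homogeneous Poisson processes.

Scale the controls to unit intensity, and let the overlap be $r$. Let $R,R'$ be the distances from a common control to the next control on its right in the two samples. Their joint survival function is $\exp\{-(1-r)(s+t)-r\max(s,t)\}$. Thus $ERR'=2/(2-r)$ and $E\min(R,R')=1/(2-r)$. The left side is an independent copy, and a matching cell extends halfway to each neighbor. Hence

$$EK_iK_i'\to\lambda^2\Big(\frac12+\frac1{2-r}\Big)+\frac{\lambda r}{2-r}.$$

Multiplying by $r$ and normalizing, we find a jointly normal version with

$$C(r)=\frac{2}{3\lambda+2}\cdot\frac{r^2}{2-r}+\frac{3\lambda}{3\lambda+2}\cdot\frac{r(4-r)}{3(2-r)}.$$

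For $\gamma=1$, the required content is the root of $C(1/\rho)=2$ in $(1/2,1)$. For every $\lambda$ it lies between $(5+\sqrt{13})/12\approx0.717$ and $(1+\sqrt5)/4$.

## APPENDIX

We prove Proposition 1 by passing to a Poisson sample. Let $\eta$ be a Poisson process with finite intensity, whose points are regarded as distinguishable. For a functional $F$ and $A\subset\eta$, put

$$D_AF=\sum_{B\subset A}(-1)^{|B|}F(\eta\setminus B),\qquad\|D^jF\|^2=\sum_{|A|=j}(D_AF)^2.$$

Let $\nabla F$ be the vector $(D_xF)_{x\in\eta}$. Let $\nabla^2F$ be the symmetric matrix with entries $D_{xy}F=D_{\{x,y\}}F$ and zero diagonal. We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm.

We use three known facts, rewritten in terms of deletions by Mecke's formula. First, if $F$ is square integrable and $f_k$ is the second moment of its $k$th chaos, then $EF^2=\sum_{k\ge0}f_k$ and

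$$E\|D^jF\|^2=\sum_k\binom kjf_k. \tag{A.1}$$

This contains the Poincaré inequality $\operatorname{Var}F\le E\|\nabla F\|^2$.

Second, let $\xi,\xi',\xi''$ be independent Poisson processes with $r$, $1-r$ and $1-r$ times the intensity of $\eta$. For bounded $F$ and $\tilde F$,

$$\operatorname{Cov}(\tilde F,F)=\int_0^1\frac1r\,E\sum_{x\in\xi}D_x\tilde F(\xi\cup\xi')\,D_xF(\xi\cup\xi'')\,dr. \tag{A.2}$$

For these two facts see Last and Penrose (2018), Chapters 18–20.

Third, let $\operatorname{Ent}W=EW\log W-EW\log EW$. The modified logarithmic Sobolev inequality of Wu (2000) implies that, for bounded $F$,

$$\operatorname{Ent}e^F\le E\Big\{e^F\sum_{x\in\eta}D_xF\,(1-e^{-D_xF})\Big\}. \tag{A.3}$$

Fix $\kappa\in(0,1)$ and put $q=1-\kappa$. Retain each point of $\eta$ independently with probability $\kappa$. A *thinned statistic* is a possibly randomized function of the retained points. Its conditional mean given $\eta$ is a functional defined on all finite configurations.

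LEMMA 1. *Let $h$ be a bounded thinned statistic and $Q=E(h\mid\eta)$. Then*

$$\sum_{j\ge1}(q/\kappa)^j\|D^jQ\|^2\le\operatorname{Var}(h\mid\eta). \tag{A.4}$$

*Suppose also that $h>0$. Then $Q(\eta\setminus x)\le Q/q$. Moreover, the matrix $\Lambda(Q)$ with zero diagonal and entries*

$$Q\cdot Q(\eta\setminus\{x,y\})-Q(\eta\setminus x)Q(\eta\setminus y)=Q\,D_{xy}Q-D_xQ\,D_yQ$$

*has no eigenvalue below $-Q^2/(4q^2)$.*

PROOF. Work given $\eta$. Let $\zeta_x=1/q$ if $x$ is discarded, and $\zeta_x=0$ otherwise. Then $Q(\eta\setminus B)=Eh\prod_{x\in B}\zeta_x$, so that $D_AQ=Eh\prod_{x\in A}(1-\zeta_x)$. The latter products are orthogonal, with second moments $(\kappa/q)^{|A|}$. Bessel's inequality gives (A.4).

For $h>0$, change the measure by the density $h/Q$. Under the new measure, $\zeta_x$ has mean $Q(\eta\setminus x)/Q\le1/q$ and variance at most $1/(4q^2)$. The off-diagonal covariances are the entries of $\Lambda(Q)/Q^2$. The last claim follows because a covariance matrix is nonnegative definite. □

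The matrix bound is a discrete analogue of the semiconvexity of the logarithm of a Gaussian convolution; see, for example, Eldan and Lee (2018).

In the next two lemmas, $U_n$ is a thinned statistic of a Poisson process $\eta_n$. The variables $Y_n$ are defined on the same probability spaces, and $Y_n\Rightarrow Y$ with $EY^2<\infty$. We let $G$ be the law of $\gamma Y$ and assume that, for every bounded Lipschitz $u$,

$$E(u(U_n)\mid\eta_n)-\int u(Y_n+y)\,G(dy)\to0\quad\text{in probability}. \tag{A.5}$$

LEMMA 2. *Under* (A.5), *$Ee^{zY}<\infty$ for all real $z$.*

PROOF. Let $u$ be clipping to $[-\ell,\ell]$, and put $F_n=E(u(U_n)\mid\eta_n)$. Then $F_n\Rightarrow W=\int u(Y+y)G(dy)$. Put $s^2=(\kappa/q)\operatorname{Var}(\gamma Y)$. By (A.4) and (A.5), $\|\nabla F_n\|$ is uniformly bounded and is at most $s+o_p(1)$. Apply (A.3) to $zF_n$ and let $n\to\infty$. This gives

$$\operatorname{Ent}e^{zW}\le z^2s^2e^{|z|s}Ee^{zW}.$$

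Thus the derivative of $z^{-1}\log Ee^{zW}$ is at most $s^2e^{|z|s}$. Integrating as in Herbst's argument,

$$\log Ee^{z(W-EW)}\le z^2s^2e^{|z|s}.$$

As $\ell\to\infty$, $W-EW\to Y-EY$. Fatou's lemma completes the proof. □

Call a sequence of functionals $F_n$, each of them bounded, *flat* if

$$\sup_nE\big(\|\nabla F_n\|^4+\|\nabla^2F_n\|^4\big)<\infty,\qquad E\big(\|\nabla F_n\|_\infty^4+\|\nabla^2F_n\|_{\rm op}^4\big)\to0.$$

LEMMA 3. *Under* (A.5), *there is a flat sequence with $F_n(\eta_n)-Y_n\to0$ in probability.*

PROOF. By Lemma 2, $Y$ and $G$ have all exponential moments. Shift $U_n$ and $G$ so that $G$ has mean zero, and let $M$ be its moment generating function. The limit law of $U_n$ is the convolution of $G$ with the law of $Y$. After slow truncation, each $U_n$ is bounded, $\sup_nEe^{z|U_n|}<\infty$ for every $z$, and (A.5) still holds.

We suppress $n$. Fix a real $z$ and put

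$$F=E(U\mid\eta),\qquad Q=E(e^{zU}\mid\eta),\qquad\tilde Q=M(z)e^{zF}.$$

By (A.5) and uniform integrability, $F=Y_n+o_p(1)$ and $Q=M(z)e^{zY_n}+o_p(1)$. Hence $R=Q-\tilde Q\to0$ in $L^2$.

We first show that the differences of $R$ are also small. Let $\Theta=E(U^2\mid\eta)^{1/2}$. Since $y\mapsto\cosh(c\sqrt y)$ is convex, $\Theta$ has bounded exponential moments of every order. Below, $c$ denotes constants that do not depend on $n$. By (A.4),

$$|F|\le\Theta,\qquad\|D^jF\|\le c\Theta\quad(j\le3). \tag{A.6}$$

For nonempty $J\subset\eta$, put $e_J=\exp\{(-1)^{|J|}zD_JF\}-1$. Then $\tilde Q(\eta\setminus B)=\tilde Q\prod_{\emptyset\ne J\subset B}(1+e_J)$. By inclusion and exclusion,

$$D_A\tilde Q=(-1)^{|A|}\tilde Q\sum_{\mathcal J}\prod_{J\in\mathcal J}e_J,$$

where $\mathcal J$ runs over the families of nonempty sets with union $A$. For $|A|\le3$ there are at most $2^7$ families, each with at most seven members. Therefore, for $j\le3$,

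$$\|D^j\tilde Q\|^2\le2^7\tilde Q^2\Big(1+\sum_{1\le|J|\le3}e_J^2\Big)^7\le ce^{c\Theta}.$$

Together with (A.4) for $Q$, this shows that $E\|D^3R\|^2$ is bounded. Now $ER^2\to0$, and $\binom kj=o\big(\binom k3\big)$ for $j=1,2$. So (A.1) gives

$$E\|D^1R\|^2+E\|D^2R\|^2\to0.$$

In particular, $\|\Lambda(Q)-\Lambda(\tilde Q)\|\to0$ in probability. Also $1/\tilde Q$ is tight and $Q/\tilde Q\to1$ in probability.

We can now transfer the inequalities of Lemma 1 to $\tilde Q$. The first becomes

$$\max_xe^{-zD_xF}\le1/q+o_p(1).$$

This holds for every real $z$, while $F$ does not depend on $z$. Hence $\|\nabla F\|_\infty\to0$ in probability.

Next,

$$\Lambda(\tilde Q)_{xy}=\tilde Q^2e^{-zD_xF}e^{-zD_yF}\big(e^{zD_{xy}F}-1\big).$$

It follows that the matrix $L_z$ with entries $e^{zD_{xy}F}-1$ and zero diagonal has no eigenvalue below $-1/(4q^2)-o_p(1)$. Testing on differences of two coordinate vectors gives

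$$\max_{x\ne y}e^{zD_{xy}F}\le1+1/(4q^2)+o_p(1).$$

Again $z$ is arbitrary, so $\max_{x\ne y}|D_{xy}F|\to0$ in probability. By (A.6), $\|L_z-z\nabla^2F\|\to0$ in probability. Using both $z$ and $-z$, we obtain

$$\|\nabla^2F\|_{\rm op}\le\frac1{4q^2|z|}+o_p(1)$$

for every $z\neq0$. Thus $\|\nabla^2F\|_{\rm op}\to0$ in probability. The required statements about fourth moments follow from (A.6). □

The next lemma is a second-order Poincaré argument of the kind introduced by Chatterjee (2009), and developed for Poisson processes by Last, Peccati and Schulte (2016). We need a form that involves the operator norm.

LEMMA 4. *Every limit law of a flat sequence is normal.*

PROOF. Assume $EF=0$. In the notation of (A.2), let $a',b'$ be $\nabla F,\nabla^2F$ at $\xi\cup\xi'$. Let $a'',b''$ be the same quantities at $\xi\cup\xi''$. Put $\Gamma_r=\sum_{x\in\xi}a_x'a_x''$.

Deleting $y\in\xi'$ decreases $\Gamma_r$ by $\sum_{x\in\xi}b'_{xy}a''_x$, and similarly for $y\in\xi''$. Deleting $y\in\xi$ decreases it by

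$$a_y'a_y''+\sum_{x\in\xi}\big(b'_{xy}a''_x+a'_xb''_{xy}-b'_{xy}b''_{xy}\big).$$

The Euclidean norm of all these changes is at most

$$\|a'\|_\infty\|a''\|+\|b'\|_{\rm op}\|a''\|+\|b''\|_{\rm op}\|a'\|+\|b'\|_{\rm op}\|b''\|,$$

which tends to zero in $L^2$. The Poincaré inequality for $(\xi,\xi',\xi'')$ gives $\operatorname{Var}\Gamma_r\to0$ for each $r$.

Let $\varphi(t)=Ee^{itF}$, and apply (A.2) with $\tilde F=e^{itF}$. We have

$$D_xe^{itF}=e^{itF}\big\{itD_xF+O(t^2(D_xF)^2)\big\}.$$

For each $r$, the remainder contributes $o(1)$ by flatness. Also $E\sum_{x\in\xi}(a_x')^2=rE\|\nabla F\|^2$, so the integrands are bounded uniformly in $r$ and $n$. By dominated convergence,

$$\varphi'(t)=-t\varphi(t)\int_0^1r^{-1}E\Gamma_r\,dr+o(1)=-t\varphi(t)\operatorname{Var}F+o(1),$$

uniformly for bounded $t$. Since $\operatorname{Var}F$ is bounded, $\varphi(t)-\exp(-t^2\operatorname{Var}F/2)\to0$. □

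PROOF OF PROPOSITION 1. Take the rule in the form (2.3), with $m=\lfloor pn\rfloor$.

*Choice of scale.* Let $\mu_n$ be a median of $T_n$. For a small $\varepsilon>0$, put $s_n=\inf\{s:P(|T_n-\mu_n|>s)\le\varepsilon\}$. By (2.1), $s_n>0$ for large $n$. Put $Y_n=(T_n-\mu_n)/s_n$ and $\tau_n(x)=P(|Y_n|>x)$. Then

$$\tau_n(1)\le\varepsilon\le P(|Y_n|\ge1). \tag{A.7}$$

Define $U_n$ by (3.4). The expected Kolmogorov distance between $\mathcal L(U_n-Y_n\mid X)$ and $\mathcal L(\gamma Y_n)$ is $\Delta_n$.

Let $U'$ be the median of three conditionally independent copies of $U_n$. Uniformly in $x$,

$$P(|U'-Y_n|>x)\le3\tau_n(x/\gamma)^2+o(1).$$

With probability tending to one, the three resamples together contain at most $p'n$ labels, where $p'=1-(1-p)^3/2$. Change $U'$ on the exceptional event. As in Lemma 2.1, it then has the form (2.3) with $p'$ in place of $p$. Let $u$ be clipping to $[-\ell,\ell]$. By (2.6),

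$$(1-p')\operatorname{Var}u(U')\le E\operatorname{Var}(u(U')\mid X)\le E\{u(U')-u(Y_n)\}^2.$$

Since $u(Y_n)$ has median zero, $Eu(Y_n)^2\le2\operatorname{Var}u(Y_n)$. Put $I_n=Eu(Y_n)^2=\int_0^\ell2x\tau_n(x)dx$ and $\gamma_0=\max(\gamma,2)$. The triangle inequality now gives, with $c$ depending only on $p$,

$$I_n\le c\int_0^{2\ell}2x\,\tau_n(x/\gamma_0)^2dx+o(1)\le c\gamma_0^2(1+\varepsilon I_n)+o(1).$$

Choose $\varepsilon\le1/(2c\gamma_0^2)$. Then $\limsup_nI_n\le2c\gamma_0^2$ for every $\ell$. So every subsequence has a further subsequence along which $Y_n\Rightarrow Y$ with $EY^2<\infty$. The limit has median zero and satisfies $P(|Y|\ge1)\ge\varepsilon$ by (A.7). It is therefore not constant. We work along such a subsequence.

*Passage to Poisson samples.* Let $u$ now be any bounded Lipschitz function. For $|B|\ge m$, let $F_u(B)$ be the conditional mean of $u(U_n)$ when the labels in (2.3) are drawn from $B$. If $A\subset B$ have sizes $a,b\ge m$, then (2.5) gives

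$$E\{F_u(A)-F_u(B)\}^2\le\|u\|_\infty^2\max_{k\le m}\Big(\frac ma\Big)^k\Big(1-\frac{(a)_k}{(b)_k}\Big).$$

This tends to zero when $a/n$ and $b/n$ tend to one. Let $G$ be the law of $\gamma Y$. By comparing with $A\cup B$ and using consistency, we find that

$$F_u(B)-\int u(Y_n(A)+y)\,G(dy)\to0\quad\text{in probability} \tag{A.8}$$

whenever $|A|=n$, the set $B$ is independent of the data, and $|A\triangle B|=o_p(n)$.

Take sets $A_1,\dots,A_l$ of size $n$. In each cell of their Venn diagram, delete labels or add unused ones, so that the cell sizes become independent Poisson variables with the original sizes as means. The resulting sets $B_j$ satisfy $|A_j\triangle B_j|=O_p(\sqrt n)$. The observations, marked by their cells, form a Poisson process $\eta$. Those with labels in $B_j$ form a Poisson process $\eta_j$ with intensity $nP_n$.

Fix $\kappa\in(p,1)$. Thin $\eta_j$ and apply the standardized rule to $m$ of the retained points, chosen at random. Report $0$ if fewer than $m$ remain, an event of vanishing probability. A uniform sample from the retained points is a uniform sample from $\eta_j$. So (A.8) shows that this thinned statistic satisfies (A.5), with $Y_n(A_j)$ in place of $Y_n$.

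By Lemma 3, each $Y_n(A_j)$ differs by $o_p(1)$ from a flat functional of $\eta_j$. Any linear combination of these is a flat functional of $\eta$. By Lemma 4, every limit law of $(Y_n(A_j))_{j\le l}$ is normal.

In particular, $Y$ is a nondegenerate normal variable. As the initial subsequence was arbitrary, $T_n$ standardized by its median and a suitable multiple of its interquartile range tends to $N(0,1)$ along the whole sequence. Its joint limits on overlapping samples are all normal. Slow truncation yields the required version. □

PROOF OF PROPOSITION 2. (i) Call a sequence $W_n$ *approximable* if the following holds. For each $\varepsilon>0$ there are constants $c_1,\dots,c_l$ and sets $A_{nj}$ of size $n$ such that $\|W_n-\sum_jc_jV_n(A_{nj})\|_2\le\varepsilon$ for all $n$. Such sequences form a linear space that is closed under uniform $L^2$ limits. They have uniformly integrable squares and only normal limit laws. It is enough to show that $H_{nk}(B)$ is approximable for $B=B_n\subset[n]$.

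Fix $r\in[0,1]$. Form $A_1,\dots,A_l$ independently by keeping each element of $B$ with probability $r$. Complete these sets to size $n$ with disjoint sets of labels outside $[n]$. Given $X$, the variables $V_n(A_j)$ are i.i.d. with mean

$$W_n(r)=\sum_kr^kH_{nk}(B).$$

Their average is within $l^{-1/2}$ of $W_n(r)$ in $L^2$. The same is then true for some fixed realization of the sets. So $W_n(r)$ is approximable.

The coefficients of this power series have norm at most one. Hence its $k$th forward difference at $0$ with step $\delta$, divided by $k!\,\delta^k$, tends to $H_{nk}(B)$ as $\delta\to0$, uniformly in $n$. This proves (i).

(ii) Pass to a subsequence along which $\sigma_{nk}\to\sigma_k$ and $(V_n,H_{n1},H_{n2},\dots)\Rightarrow(V,H_1,H_2,\dots)$. By (3.3), $V=\sum_kH_k$ and $\sum_k\sigma_k<\infty$. Each $H_k$ is $N(0,\sigma_k^2)$, so $EV^8<\infty$ by Minkowski's inequality. After slow truncation we may assume that $\sup_nEV_n^8<\infty$.

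By a theorem of Bourgain, the $k$th Hoeffding projection is bounded on $L^8$ by a constant depending only on $k$; see Kwapień (2010). Hence (N) gives $\operatorname{Var}(H_{nk}^2)\to2\sigma_k^4$.

We now argue as in Nualart and Peccati (2005). Write $g_I=g_{nk}(X_I)$. The component of order $2k$ of $H_{nk}^2$ is $\sum_{I\cap J=\emptyset}g_Ig_J$. Its variance is the sum of $Eg_Ig_Jg_{I'}g_{J'}$ over disjoint pairs $(I,J)$ and $(I',J')$ with the same union. Integrate first over the variables in $I\cap I'$ and in $J\cap J'$. By symmetry of the kernel this leaves a square, so every term is nonnegative. The terms with $\{I',J'\}=\{I,J\}$ already contribute $2\sigma_k^4+o(1)$. Thus the components of orders $1,\dots,2k-1$ of $H_{nk}^2$ vanish in the limit. If $|A|=|A'|=n$ and $|A\cap A'|/n\to r$, then (2.4), applied to $H_{nk}^2$, gives

$$EH_{nk}(A)^2H_{nk}(A')^2\to\sigma_k^4(1+2r^{2k}). \tag{A.9}$$

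We apply the multivariate de Jong theorem of Döbler and Peccati (2017). It concerns finitely many completely degenerate, not necessarily symmetric, $U$-statistics $W_i$ of fixed orders and unit variance in the same independent variables. They converge jointly to a normal law provided that:

1. their covariances converge, say to $\Sigma_{ij}$;
2. in each $W_i$, the variance of the terms involving any one variable tends to zero uniformly;
3. $EW_i^2W_j^2\to1+2\Sigma_{ij}^2$ whenever $W_i$ and $W_j$ have the same order, including $i=j$.

Take the variables $H_{nk}(A_j)/\sigma_{nk}$ with $k\le K$ and $\sigma_k>0$, along a subsequence on which the relative overlaps converge. The first condition follows from (2.4). The variance in the second is at most $k/n$. The third is (A.9). Hence the sums $\sum_{k\le K}H_{nk}(A_j)$, $j\le l$, are jointly asymptotically normal. Letting $K\to\infty$ and using (3.3) completes the proof. □
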